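# The optimal accuracy of continuous-time dropout: a dichotomy between activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a neural ODE under Bernoulli dropout can reproduce a prescribed flow map when its weights are designed for that purpose. Masks and weights change on intervals of length $h$, and the weights are fixed before the masks are drawn. Álvarez-López and Hernández obtained a mean-square error $\mathcal O(h)$ by keeping the weights of the deterministic model. We determine the best order over all weights, in every dimension and at every fixed width and retention probability. For $\tanh$ and leaky ReLU it is $h$: no weights, however large, improve the known rate. For ReLU, GELU, softplus and the logistic function it is $h^2$. The order $h^2$ is exact for the squared loss truncated at one. In dimension at least two it also holds for the ordinary squared loss, up to a factor $\log^2(1/h)$. The lower bounds rest on an anti-concentration estimate for random compositions of flows. The upper bounds come from flows that correct their own dropout errors without additional state variables.

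## 1. Introduction

Dropout turns a neural ODE into a random dynamical system. On each time interval of length $h$, every neuron is kept with a fixed probability and switched off otherwise. Álvarez-López and Hernández [1] analyzed this system as a random batch method. They proved a mean-square trajectory error $\mathcal O(h)$ and derived from it estimates for transported measures, training objectives and computational work.

This is the Monte Carlo rate for $T/h$ independent masks. However, a network meant to run with dropout need not use the weights of the deterministic model. Its later layers could repair the errors of earlier ones, as in a fault-tolerant circuit. There is little room for such redundancy, since the data have a density in the state space and every realization of the flow is a homeomorphism. How small can the error be made?

The answer depends on whether a neuron can be silent on a half-space while acting on its complement.

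### 1.1 Contributions

1. **A barrier at order $h^2$.** For every Lipschitz, piecewise monotone activation, the error is at least of order $h/(1+\lambda)+h^2$, where $\lambda\in[0,\infty]$ bounds the Lipschitz constants of the neurons. This holds for each nontrivial target separately.

2. **A barrier at order $h$.** For two-sided activations, such as $\tanh$ and leaky ReLU, the error is at least of order $h$ with no restriction on the size of the weights. The rate of [1] is then optimal.

3. **Error-correcting flows.** For one-sided activations, such as ReLU and GELU, we construct controls with truncated mean-square error $\mathcal O(h^2)$. For $d\ge2$, a second construction gives ordinary mean-square error $\mathcal O(h^2\log^2(1/h))$. For ReLU and GELU it uses only polynomially large $\lambda$, and polynomial growth is necessary.

### 1.2 Related work

**Random batch methods.** The mean-square order $h$ appears for particle systems in [6], for linear-quadratic control in [15], and for continuous-time dropout in [1]. The same order results from approximating a flow by sampling one neuron per interval [4]. These are upper bounds for a prescribed randomization. They do not address the best error over all controls.

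**Approximation under dropout.** Universal approximation by feedforward dropout networks was established in [3, 9]. The closest quantitative result we know is due to Yao [16]. Under independent edge dropout, a feedforward ReLU network needs order $\varepsilon^{-2}$ output edges to approximate a fixed affine function within $\varepsilon$ with high confidence, whatever its depth and weights. That proof conditions on the hidden masks, so that the output becomes a linear form in the remaining ones. In a flow, the state persists when a neuron is dropped, and this reduction is unavailable. We show that the barrier $\varepsilon^{-2}$ survives for two-sided activations and falls to $\varepsilon^{-1}$ for one-sided ones. Our separation of large and small increments is standard in Littlewood–Offord theory [2] and is also used in [16]. See [14] for non-abelian inequalities of this type.

**Reliable computation and constructive control.** Reliability through redundancy goes back to von Neumann [11]; see [17] for neural networks. We use three further ideas from the noiseless setting: compressing a half-space while freezing its complement [13], encoding a quantized input in one scalar [12], and computing with piecewise affine maps [7, 10].

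### 1.3 Roadmap

Section 2 defines the models and the optimal error. Section 3 states the lower and upper bounds. Section 4 describes the building blocks of the constructions, and Section 5 discusses the scope of the results. Appendix A contains the proofs.

### 1.4 Notation

We write $[n]=\{1,\dots,n\}$, $t_+=t\vee0$, and $\mathbf e_1,\dots,\mathbf e_d$ for the canonical basis. The closed ball of centre $\mathbf z$ and radius $r$ is $B(\mathbf z,r)$, and $B_r=B(0,r)$. We set $\operatorname{osc}_B\mathbf g=\sup_{\mathbf x,\mathbf y\in B}\|\mathbf g(\mathbf x)-\mathbf g(\mathbf y)\|$ and denote the Lipschitz constant of $\sigma$ by $\lambda_\sigma$.

Positive constants $c,C$ may depend on the fixed data $d,p,q,T,\sigma,\Phi,\mu$ introduced below. They never depend on $h$, on $\lambda$, or on the control of the random model. The symbol $\asymp$ denotes two-sided bounds with such constants.

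## 2. Formulation

### 2.1 Full model

Fix $d,p\ge1$ and $T>0$. Let $\Phi$ be the time-$T$ flow map of

$$
\dot{\mathbf x}_t=\sum_{i\in[p]}\mathbf w^\circ_{i,t}\,\sigma(\langle\mathbf a^\circ_{i,t},\mathbf x_t\rangle+b^\circ_{i,t}).\tag{FM}
$$

The reference control $\vartheta^\circ=(\mathbf w^\circ,\mathbf a^\circ,b^\circ)$ is piecewise Lipschitz in time, with finitely many pieces. The input has law $\mu$, with bounded density and compact support. We exclude the trivial case by assuming $\mu\{\mathbf x:\Phi(\mathbf x)\ne\mathbf x\}>0$.

#### Standing assumptions

Throughout, $\sigma$ is Lipschitz, and $\mathbb R$ is a union of $\kappa<\infty$ closed intervals on each of which $\sigma$ is monotone and has a real-analytic extension to a neighbourhood. We distinguish two classes.

**(A1) Two-sided activations.** There are $c>0$ and a concave nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ such that $c\,\psi(|t|)\le|\sigma(t)|\le\psi(|t|)$ for all $t$.

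**(A2) One-sided activations.** We have $\sigma(t)>0$ for large $t$ and, for every $D>1$,

$$
\lim_{L\to\infty}\frac{\max_{L/D\le t\le LD}|\sigma(-t)|}{\min_{L/D\le t\le LD}\sigma(t)}=0 .
$$

**Example 1.** The functions $\tanh$, $\arctan$ and leaky ReLU with any positive leak satisfy (A1). Condition (A2) holds whenever $\sigma(t)-t_+$ is bounded, which covers ReLU, GELU, SiLU, ELU and softplus. It also holds for the logistic function.

### 2.2 Random model

Fix $q\in(0,1)$. Let $h=T/N$, and let $\xi_{k,i}$, for $k\in[N]$ and $i\in[p]$, be independent Bernoulli$(q)$ variables. Denote by $\hat\Phi_\vartheta$ the time-$T$ flow map of

$$
\dot{\hat{\mathbf x}}_t=\frac1q\sum_{i\in[p]}\xi_{k,i}\,\mathbf w_{k,i}\,\sigma(\langle\mathbf a_{k,i},\hat{\mathbf x}_t\rangle+b_{k,i}),\qquad t\in[(k-1)h,kh).\tag{RM}
$$

This is the Bernoulli scheme of [1], with a deterministic control $\vartheta$ that is constant on each switching interval. For $\lambda\in[0,\infty]$, let $\mathcal U_h(\lambda)$ be the set of such controls with $\lambda_\sigma\|\mathbf w_{k,i}\|\|\mathbf a_{k,i}\|\le\lambda$ for all $k,i$. The optimal errors are

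$$
\mathcal E_h(\lambda)=\inf_{\vartheta\in\mathcal U_h(\lambda)}\mathbb E\int\big(\|\hat\Phi_\vartheta-\Phi\|^2\wedge1\big)\,\mathrm d\mu,
\qquad
\mathcal E^{\rm sq}_h(\lambda)=\inf_{\vartheta\in\mathcal U_h(\lambda)}\mathbb E\int\|\hat\Phi_\vartheta-\Phi\|^2\,\mathrm d\mu .
$$

Since $\mathcal E_h\le\mathcal E_h^{\rm sq}$, lower bounds for the first apply to both.

#### Interpretation

Each interval carries one set of weights and one mask, like a residual block. For $p=1$, the model is a continuous-time form of stochastic depth [5]. The quantity $\mathcal E_h(\infty)$ is the least population risk that training with dropout could reach in this architecture, when the risk is evaluated on fresh masks.

## 3. Main results

### 3.1 Lower bounds

**Theorem 3.1.** *There is $c>0$ such that, for all $h=T/N$ and $\lambda\in[0,\infty]$,*

$$
\mathcal E_h(\lambda)\ge c\Big(\frac h{1+\lambda}+h^2\Big).
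$$

*If (A1) holds, then moreover $\mathcal E_h(\infty)\ge c\,h$.*

The proof does not use analyticity. It applies to any Borel map $\Phi$ that is not $\mu$-a.e. the identity and for which $\Phi_\#\mu$ is absolutely continuous.

The mechanism is as follows. To deliver a particle reliably to a ball of radius $\varepsilon$, the flow must contract nearby, using neurons whose omission costs at most $\mathcal O(\varepsilon)$. A piecewise monotone neuron has variation $\mathcal O(\varepsilon)$ on the region where it is that small. Thus $N$ intervals can serve only a set of target points of volume $\mathcal O(N\varepsilon)$.

### 3.2 Upper bounds

For one-sided activations, the barrier $h^2$ is attained.

**Theorem 3.2.** *Assume (A2). Then $\mathcal E_h(\infty)\le Ch^2$.*

The construction sends some particles very far with small probability, which is why the loss is truncated. At a logarithmic price, the truncation can be removed.

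**Theorem 3.3.** *Assume (A2) and $d\ge2$. For small $h$,*

$$
\mathcal E^{\rm sq}_h(\infty)\le Ch^2\log^2(1/h).
$$

*If $\sigma(t)-t_+$ is bounded, the same estimate holds for $\mathcal E_h^{\rm sq}(h^{-C})$.*

Let $\lambda^\circ=\sup_{i,t}\lambda_\sigma\|\mathbf w^\circ_{i,t}\|\|\mathbf a^\circ_{i,t}\|$. Combining these results with the estimate of [1] gives the optimal orders.

**Corollary 3.4.** *As $h\to0$:*

1. *for every fixed finite $\lambda\ge\lambda^\circ$, $\ \mathcal E_h(\lambda)\asymp\mathcal E^{\rm sq}_h(\lambda)\asymp h$;*
2. *under (A1), $\ \mathcal E_h(\infty)\asymp\mathcal E_h^{\rm sq}(\infty)\asymp h$;*
3. *under (A2), $\ \mathcal E_h(\infty)\asymp h^2$.*

**Remark 3.5.** The dichotomy cannot be seen in the deterministic model. The logistic function equals $(1+\tanh(t/2))/2$, so logistic and $\tanh$ networks generate the same flows, up to one constant neuron. Their optimal dropout errors are nevertheless $h^2$ and $h$. Likewise, any fixed positive leak changes the order for ReLU from $h^2$ to $h$.

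**Remark 3.6.** Coupling particles with the same input, Theorem 3.3 yields controls with $\mathbb E\,W_2((\hat\Phi_\vartheta)_\#\mu,\Phi_\#\mu)\le Ch\log(1/h)$. The bound in [1], for the reference control, is $\mathcal O(\sqrt h)$.

## 4. Design

Assume (A2). We use one neuron per interval and set the other outer weights to zero. A *layer* is the time-one flow of a field $\mathbf w\sigma(\langle\mathbf a,\cdot\rangle+b)$. After multiplying $\mathbf w$ by $q/h$, model (RM) realizes any sequence of at most $N$ layers, each retained independently with probability $q$. The class of layers is closed under inversion and affine conjugation.

### 4.1 Reliable operations

A *projection* is a map

$$
P(\mathbf x)=\mathbf x-\mathbf v\,(\langle\mathbf a,\mathbf x\rangle+b)_+,\qquad\langle\mathbf a,\mathbf v\rangle=1 .
$$

It collapses a half-space onto its boundary along $\mathbf v$ and fixes the complement. Its *size* is $1+\|\mathbf v\|(\|\mathbf a\|+|b|)$. A *word* of length $L$ is a composition of $L$ projections.

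**Lemma 4.1.** *Every projection is a locally uniform limit of layers.*

Projections satisfy $P\circ P=P$. Hence, if each letter of a word of length $L$ is repeated $r$ times and the copies are dropped independently,

$$
\mathbb P(\text{the result differs from the word})\le L(1-q)^r.\tag{4.1}
$$

The next lemma stores a quantized coordinate inside another coordinate and retrieves it. It is stated in a plane $(u,t)$, with all other coordinates left unchanged.

**Lemma 4.2.** *Let $n,M\ge1$ be integers and $0<\eta\le1/2$. There are two words, with letters of size polynomial in $n,M,1/\eta$, such that for all $u\in[0,M-1]$ and $j\in[n]$:*

1. *(Scanning.) The first has length $2n+1$ and maps $(u,t)$ to $(u+M(n+1-j),0)$ whenever $t\in[j,j+1-\eta]$.*
2. *(Printing.) The second has length $3n$ and maps $(u+M(n+1-j),0)$ to $(u,j)$.*

Once the data lie on a lattice, words can compute. A *program* with $B\ge3$ bits and $S$ gates is a sequence of $S$ operations, each replacing three of the bits by a function of those three. Inputs and outputs are integers written in designated groups of bits. The other bits start at zero.

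**Lemma 4.3.** *Let $d\ge2$, and let $f:[n]^d\to\mathbb Z_{\ge0}^d$, with $f_2\equiv0$, be computed by such a program. Then $f$ is the restriction of a word of length at most $C(S+B)B^2$, with letters of size at most $2^{CB}$.*

### 4.2 Correction without repetition

Repetition costs a logarithm. To avoid it, we arrange that a dropped layer is replaced by its neighbour, which has almost the same effect.

**Lemma 4.4 (Respacing).** *Let $\langle\mathbf a,\mathbf v\rangle=1$ and $\tau>0$. Let $I_1<\dots<I_n$ be disjoint compact intervals, possibly points, and let $c_1\le\dots\le c_n$. There are layers, applied in the order $E_n,\dots,E_1,P_1,\dots,P_n$ and moving points parallel to $\mathbf v$, with the following property.*

*Suppose $\langle\mathbf a,\mathbf x\rangle\in I_j$. Let $k$ be the largest index $\le j$ with $E_k$ retained, and let $j'$ be the smallest index $\ge k$ with $P_{j'}$ retained. If both exist, the output $\mathbf x'$ satisfies $|\langle\mathbf a,\mathbf x'\rangle-c_{j'}|\le\tau$.*

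*For integers $1\le r\le j\wedge(n+1-j)$,*

$$
\mathbb P\big(j'\text{ is undefined or }|j'-j|\ge r\big)\le2(1-q)^r.\tag{4.2}
$$

Both upper bounds follow the same plan. We quantize the input on a grid of spacing $1/n$, compute $\Phi$ on that grid using $o(n)$ layers, and write out the result. The first and last steps take $\mathcal O(n\log n)$ layers with repetition and $\mathcal O(n)$ layers with respacing.

### 4.3 Cost–accuracy trade-off

The table gives the number of switching intervals needed for root-mean-square accuracy $\varepsilon$ in the truncated loss. Each entry is sharp up to constants.

| Activation | Fixed $\lambda\ge\lambda^\circ$ | Unrestricted weights |
|---|---|---|
| $\tanh$, leaky ReLU | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| ReLU, GELU, softplus, logistic | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

The gain requires stiff layers. By Theorem 3.1, an error $\mathcal O(h^\gamma)$ with $1<\gamma\le2$ forces $\lambda\ge ch^{1-\gamma}$ for small $h$.

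## 5. Conclusions and discussion

For Bernoulli dropout with one set of weights per mask, the order $h$ of [1] cannot be improved with bounded weights, or with any weights if the activation is two-sided. With a one-sided activation it can be improved to $h^2$, and no further.

### Discussion and limitations

**1. Scope of the model.** The width is fixed, and our lower-bound constant deteriorates with it. Controls that vary within a switching interval are not covered. Independence between neurons also matters: under fixed-size sampling, identical neurons produce no fluctuation.

**2. Terminal accuracy.** The constructions approximate $\Phi$, but their intermediate states do not follow (FM). We make no claim that a training algorithm finds them, or that they save computing time.

**3. The logarithmic gap.** For the untruncated loss under (A2), a factor $\log^2(1/h)$ separates our bounds when $d\ge2$. When $d=1$, we do not improve on $\mathcal O(h)$ for that loss.

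### Further directions

One open problem is the order of $\mathcal E_h(\lambda)$ for one-sided activations when $1\ll\lambda\lesssim1/h$. Another is the joint dependence on $h$ and $p$. It would also be interesting to know whether the dichotomy persists when only the transported measure is prescribed.

## Appendix A. Proofs

### Preliminaries

A finite composition of continuous maps of $\mathbb R^d$ depends continuously on its factors, for locally uniform convergence. Since there are finitely many masks and $\mu$ has compact support, Lemma 4.1 allows us to use projections in place of layers when bounding $\mathcal E_h(\infty)$ or $\mathcal E^{\rm sq}_h(\infty)$.

We quote one result. By [1, Theorem 3.1] and its explicit constant, if $\vartheta$ takes values in a fixed compact set and $\Phi_\vartheta$ is its flow without dropout, then

$$
\mathbb E\|\hat\Phi_\vartheta(\mathbf x)-\Phi_\vartheta(\mathbf x)\|^2\le C(1+\|\mathbf x\|^2)\,h,\tag{A.1}
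$$

where $C$ depends on that set.

### Proofs of Section 3.1

Fix a control and $\varepsilon\in(0,1]$. Set

$$
\mathbf s_{k,i}(\mathbf x)=\tfrac hq\,\mathbf w_{k,i}\,\sigma(\langle\mathbf a_{k,i},\mathbf x\rangle+b_{k,i}).
$$

Then $\hat\Phi_\vartheta=G_N\circ\dots\circ G_1$, where $G_k$ is the time-one flow of $\sum_i\xi_{k,i}\mathbf s_{k,i}$.

Call $\mathbf e\,\varphi(\langle\mathbf u,\cdot\rangle)$ a *ridge field* if $\mathbf e,\mathbf u$ are unit vectors and $\varphi$ is continuous with at most $\kappa$ intervals of monotonicity. *Clipping* at level $M$ replaces $\varphi$ by $(-M)\vee(\varphi\wedge M)$ and produces another ridge field. Let $\bar{\mathbf s}_{k,i}$ be $\mathbf s_{k,i}$ clipped at level $20\varepsilon$. Define

$$
\beta=2q(1-q),\quad A^2=32/\beta,\quad A_1^2=A^2+400p,\quad R=50p\vee\big(A_1\sqrt{48/\beta}\big),\quad\rho=R\varepsilon .
$$

To each terminal point $\mathbf z$ we attach a deterministic backward path

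$$
\mathbf z_N=\mathbf z,\qquad\mathbf z_{k-1}=\mathbf z_k-q\sum_i\bar{\mathbf s}_{k,i}(\mathbf z_k),
$$

and the continuous functions

$$
o_k(\mathbf z)=\sum_i\operatorname{osc}_{B(\mathbf z_k,\rho)}\bar{\mathbf s}_{k,i},\qquad v_k(\mathbf z)=\sum_i\|\bar{\mathbf s}_{k,i}(\mathbf z_k)\|^2 .
$$

Consider the nested sets $\mathcal A_0\subset\dots\subset\mathcal A_N=\mathbb R^d$ given by

$$
\mathcal A_k=\Big\{\mathbf z:\ \sum_{j>k}o_j(\mathbf z)\le\varepsilon/4,\quad\sum_{j>k}v_j(\mathbf z)\le A^2\varepsilon^2\Big\}.
$$

Cauchy–Schwarz and the bound $v_k\le400p\varepsilon^2$ give, respectively,

$$
\|\mathbf z_k-\mathbf z\|\le A\varepsilon\sqrt{pN}\quad(\mathbf z\in\mathcal A_k),\qquad\sum_{k\ge1:\ \mathbf z\in\mathcal A_k}v_k(\mathbf z)\le A_1^2\varepsilon^2 .\tag{A.2}
$$

We call $\mathbf z$ *exceptional* if, for some $k\in[N]$, it belongs to $\mathcal A_k$ and $\sum_{j\ge k}o_j(\mathbf z)>\varepsilon/4$. We first show that only exceptional points can be reached reliably from afar, and then that they are rare.

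**Lemma A.1.** *If $\mathbf z$ is not exceptional and $\|\mathbf x-\mathbf z\|>(A\sqrt{pN}+R)\varepsilon$, then*

$$
\mathbb P\big(\|\hat\Phi_\vartheta(\mathbf x)-\mathbf z\|>\varepsilon\big)\ge c_0:=\frac\beta{48}\wedge\frac{q(1-q)^p}2 .
$$

*Proof.* Call the event in the statement a failure, and let $\pi$ be its probability. Let $k_0$ be the least $k\in[N]$ with $\mathbf z\in\mathcal A_k$. Then

$$
\sum_{j\ge k_0}o_j\le\varepsilon/4,\qquad V:=\sum_{j\ge k_0}v_j\le A_1^2\varepsilon^2 .
$$

By minimality, either $V>A^2\varepsilon^2$, or $k_0=1$ and $\mathbf z\in\mathcal A_0$.

Call an index $j\ge k_0$ *large* if $\|\bar{\mathbf s}_{j,i}(\mathbf z_j)\|>10\varepsilon$ for some $i$. Let $k$ be the greatest large index, or $k=k_0-1$ if there is none. For $j>k$, the fields $\bar{\mathbf s}_{j,i}$ have norm at most $11\varepsilon$ on $B(\mathbf z_j,\rho)$, so they coincide there with $\mathbf s_{j,i}$. Put

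$$
\mathbf W_l=-\sum_{j>l}\sum_i(\xi_{j,i}-q)\,\bar{\mathbf s}_{j,i}(\mathbf z_j),\qquad\Omega_0=\Big\{\max_{k\le l\le N}\|\mathbf W_l\|\le\rho/2\Big\}.
$$

The event $\Omega_0$ depends only on the masks after interval $k$. Doob's inequality gives $\mathbb P(\Omega_0^c)\le A_1^2/R^2\le\beta/48$.

Let $D_l$ be the preimage of $B(\mathbf z,\varepsilon)$ under $G_N\circ\dots\circ G_{l+1}$. We claim that, on $\Omega_0$,

$$
D_l\subset B\Big(\mathbf z_l+\mathbf W_l,\ \varepsilon+\sum_{j>l}o_j\Big),\qquad k\le l\le N.\tag{A.3}
$$

This is clear for $l=N$. Suppose it holds for some $l>k$, and take $\mathbf y\in D_l$. Then $\|\mathbf y-\mathbf z_l\|\le\rho/2+2\varepsilon$. Inside $B(\mathbf z_l,\rho)$, the backward trajectory from $\mathbf y$ has speed at most $11p\varepsilon$. Since $R\ge50p$, it stays in that ball for unit time. Therefore $G_l^{-1}(\mathbf y)$ is within $o_l$ of $\mathbf y-\sum_i\xi_{l,i}\bar{\mathbf s}_{l,i}(\mathbf z_l)$. The identity

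$$
\mathbf z_{l-1}+\mathbf W_{l-1}=\mathbf z_l+\mathbf W_l-\sum_i\xi_{l,i}\bar{\mathbf s}_{l,i}(\mathbf z_l)
$$

completes the induction.

By (A.3), success on $\Omega_0$ requires

$$
\mathbf X_k:=G_k\circ\dots\circ G_1(\mathbf x)\in B':=B(\mathbf z_k+\mathbf W_k,2\varepsilon)\subset B(\mathbf z_k,\rho).
$$

*Case 1: $k$ is large.* For some $i$, we have $\|\mathbf s_{k,i}\|>9\varepsilon$ on $B'$. Trajectories of this single field move monotonically along straight lines. If a trajectory of unit duration had both endpoints in $B'$, it would stay in $B'$, and its endpoints would be more than $9\varepsilon$ apart. This is impossible, since $B'$ has diameter $4\varepsilon$.

Fix all masks outside interval $k$, with $\Omega_0$ holding. At least one of the two choices "no neuron retained" and "only neuron $i$ retained" then leads to failure. Each has probability at least $q(1-q)^p$. Hence $\pi\ge q(1-q)^p/2$.

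*Case 2: no index is large and $V>A^2\varepsilon^2$.* Resample the masks after interval $k$ independently, obtaining $\mathbf W_k'$. The point $\mathbf X_k$ is unchanged. If both runs succeed and both satisfy $\Omega_0$, then $Z:=\|\mathbf W_k-\mathbf W_k'\|^2\le16\varepsilon^2$.

The variables $\xi_{j,i}-\xi'_{j,i}$ are independent and symmetric, with second and fourth moments equal to $\beta$. Thus $\mathbb EZ=\beta V>32\varepsilon^2$ and $\mathbb EZ^2\le3\beta V^2$. By the Paley–Zygmund inequality,

$$
\frac\beta{12}\le\mathbb P(Z>\mathbb EZ/2)\le2\pi+2\,\mathbb P(\Omega_0^c)\le2\pi+\frac\beta{24}.
$$

Hence $\pi\ge\beta/48$.

*Case 3: $k=0$ and $\mathbf z\in\mathcal A_0$.* By (A.2), success on $\Omega_0$ would imply $\|\mathbf x-\mathbf z\|\le(A\sqrt{pN}+R)\varepsilon$. Hence $\pi\ge\mathbb P(\Omega_0)\ge1/2$. ∎

**Lemma A.2.** *Fix $R_0\ge1$. There are $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$, the exceptional points of $B_{R_0}$ have Lebesgue measure at most $C\delta$ in each of the following cases:*

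- *(a) $\varepsilon=\delta/N$;*
- *(b) $\vartheta\in\mathcal U_h(\lambda)$ with $\lambda\le N$, and $\varepsilon^2=\delta^3/((1+\lambda)N)$;*
- *(c) (A1) holds and $\varepsilon^2=\delta^5/N$.*

*Proof.* In all cases $\varepsilon\sqrt N\le\delta$. For small $\delta_0$ we therefore have $\rho\le1$, and $\mathbf z_k\in B_{R_0+1}$ whenever $\mathbf z\in\mathcal A_k\cap B_{R_0}$.

Let $\Gamma$ be the intersection of $B_{R_0}$ with a translate of $3\varepsilon\mathbb Z^d$, and let $\Gamma_k=\Gamma\cap\mathcal A_k$. It suffices to show that the number $n_{\rm ex}$ of exceptional points of $\Gamma$ satisfies $\varepsilon^dn_{\rm ex}\le C\delta$. Integrating over translates then gives the lemma.

*Step 1: backward paths stay separated.* Let $\mathbf z\ne\mathbf z'$ belong to $\Gamma_k$, and suppose that $\|\mathbf z_k-\mathbf z_k'\|\le\varepsilon$. We show by induction on $j\ge k$ that

$$
\|\mathbf z_j-\mathbf z_j'\|\le\varepsilon+\sum_{k<l\le j}o_l(\mathbf z).
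$$

If this holds at $j-1$, clipping gives $\|\mathbf z_j-\mathbf z_j'\|\le2\varepsilon+40p\varepsilon\le\rho$. The two increments therefore differ by at most $o_j(\mathbf z)$, which proves the bound at $j$. At $j=N$ it contradicts $\|\mathbf z-\mathbf z'\|\ge3\varepsilon$.

The points $\mathbf z_k$, $\mathbf z\in\Gamma_k$, are thus $\varepsilon$-separated. Comparing volumes,

$$
\text{a slab of width }r\text{ contains at most }C(r+\varepsilon)\varepsilon^{-d}\text{ of them}.\tag{A.4}
$$

*Step 2: oscillation of one field.* Let $\mathbf g=\mathbf e\,\varphi(\langle\mathbf u,\cdot\rangle)$ be a ridge field bounded by $M$ on $B_{R_0+2}$. The variation of $\varphi$ on $[-R_0-2,R_0+2]$ is at most $2\kappa M$. By (A.4), each real number lies in at most $C\varepsilon^{1-d}$ of the intervals $\langle\mathbf u,\mathbf z_k\rangle+[-\rho,\rho]$. Consequently,

$$
\sum_{\mathbf z\in\Gamma_k}\operatorname{osc}_{B(\mathbf z_k,\rho)}\mathbf g\le C\varepsilon^{1-d}M.\tag{A.5}
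$$

*Step 3: counting.* The definition of exceptional points gives

$$
\varepsilon^dn_{\rm ex}\le4\varepsilon^{d-1}\sum_{k\in[N]}\sum_{\mathbf z\in\Gamma_k}o_k(\mathbf z).\tag{A.6}
$$

In case (a), apply (A.5) with $M=20\varepsilon$. This bounds (A.6) by $CN\varepsilon=C\delta$.

In case (b), every $\bar{\mathbf s}_{k,i}$ has Lipschitz constant at most $\ell=\lambda h/q$. Let $\theta=\delta/N$. By (A.2), each $\mathbf z$ contributes at most $A_1^2\varepsilon^2/\theta^2$ pairs $(k,i)$ with $\|\bar{\mathbf s}_{k,i}(\mathbf z_k)\|>\theta$. Each such pair has oscillation at most $2\rho\ell$. For the remaining pairs, $\bar{\mathbf s}_{k,i}$ coincides on $B(\mathbf z_k,\rho)$ with its clipping at level $\theta+\rho\ell$, to which (A.5) applies. Hence

$$
\varepsilon^dn_{\rm ex}\le C\Big(\frac{\ell\varepsilon^2}{\theta^2}+N\theta+N\ell\varepsilon\Big)\le C\Big(\frac{\lambda N\varepsilon^2}{\delta^2}+\delta+\lambda\varepsilon\Big)\le C\delta .
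$$

In case (c), let $\mathcal K$ be the set of $k\in[N]$ with $\#\Gamma_k\ge\delta\varepsilon^{-d}$. By nestedness, the sets $\Gamma_k$ with $k\in[N]\setminus\mathcal K$ contain fewer than $\delta\varepsilon^{-d}$ points altogether. We discard these points and count the others as in (A.6). With $M_{k,i}=\max_{B_{R_0+2}}\|\bar{\mathbf s}_{k,i}\|$, this yields

$$
\varepsilon^dn_{\rm ex}\le\delta+C\sum_{k\in\mathcal K}\sum_iM_{k,i}.\tag{A.7}
$$

Fix $k\in\mathcal K$ and $i$, and write $\mathbf a=\mathbf a_{k,i}$, $b=b_{k,i}$. Suppose $\mathbf a\ne0$. By (A.4), if $c_1$ and $\delta_0$ are small, at least $\delta\varepsilon^{-d}/2$ of the points $\mathbf z_k$ lie at distance at least $c_1\delta$ from the hyperplane $\langle\mathbf a,\cdot\rangle+b=0$. For such a point and every $\mathbf y\in B_{R_0+2}$,

$$
|\langle\mathbf a,\mathbf y\rangle+b|\le C\delta^{-1}|\langle\mathbf a,\mathbf z_k\rangle+b| .
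$$

Concavity gives $\psi(Kt)\le K\psi(t)$ for $K\ge1$. Thus (A1) implies $M_{k,i}\le C\delta^{-1}\|\bar{\mathbf s}_{k,i}(\mathbf z_k)\|$. If $\mathbf a=0$, this holds at every point. Squaring, summing and using (A.2),

$$
\sum_{k\in\mathcal K}\sum_iM_{k,i}^2\le C\delta^{-3}\varepsilon^d\sum_{k\in[N]}\sum_{\mathbf z\in\Gamma_k}v_k(\mathbf z)\le C\delta^{-3}\varepsilon^2 .
$$

By Cauchy–Schwarz, (A.7) is at most $\delta+C\delta^{-3/2}\varepsilon\sqrt N\le C\delta$. ∎

**Proof of Theorem 3.1.** Choose $R_0\ge1$ and $r_0>0$ such that

$$
m_0=\mu\{\mathbf x:\|\Phi(\mathbf x)\|\le R_0,\ \|\Phi(\mathbf x)-\mathbf x\|\ge r_0\}>0 .
$$

The map $\Phi$ is bi-Lipschitz, so $\Phi_\#\mu$ is absolutely continuous. Fix $\delta\le\delta_0$ so small that $(A\sqrt p+R)\delta<r_0$, and that sets of Lebesgue measure at most $C\delta$ have $\Phi_\#\mu$-measure at most $m_0/2$. This choice does not depend on $N$, $\lambda$ or $\vartheta$.

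In each case of Lemma A.2, Lemma A.1 applies with $\mathbf z=\Phi(\mathbf x)$ on a set of inputs of measure at least $m_0/2$. The truncated error is therefore at least $c_0m_0\varepsilon^2/2$.

Case (a) gives the bound $ch^2$. Case (b) gives $ch/(1+\lambda)$ for $\lambda\le N$, and for $\lambda>N$ this term is dominated by $h^2$. Case (c) gives $ch$. ∎

### Proofs of Section 4

**Proof of Lemma 4.1.** Let $D\ge3$. By (A2), we can choose $K,L>0$ such that $K\sigma(Lu)\ge D$ on $[1/D,D]$ and $K|\sigma(Lu)|\le1/D$ on $[-D,-1/D]$. Let $\gamma_D$ be the time-one map of $\dot u=-K\sigma(Lu)$. It is increasing, satisfies $\gamma_D(D)\le1/D$, and moves the points of $[1-D,-2/D]$ by at most $1/D$. It follows that

$$
|\gamma_D(u)-(u\wedge0)|\le3/D\quad\text{on }[1-D,D],\tag{A.8}
$$

and also that

$$
\gamma_D^{-1}\ge D\ \text{ on }[1/D,\infty),\qquad|\gamma_D^{-1}(u)-u|\le1/D\ \text{ on }[2-D,-3/D].\tag{A.9}
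$$

With $u=\langle\mathbf a,\mathbf x\rangle+b$, the field $-K\mathbf v\sigma(Lu)$ generates the layer $\mathbf x\mapsto\mathbf x+\mathbf v(\gamma_D(u)-u)$. By (A.8), this converges to $P$ as $D\to\infty$. ∎

**Proof of Lemma 4.2.** Denote the current coordinates by $(y,t)$. The updates $t\leftarrow t\wedge g(y)$ and $t\leftarrow t\vee g(y)$, with $g$ affine, are projections.

*Scanning.* For $l=n,\dots,1$, apply $t\leftarrow t\wedge l$, and then project $\{t>l-\eta\}$ along $(-M,-\eta)$. Stage $l$ fixes the points with $j<l$. It takes those with $j\ge l$ to height $l-\eta$ and subtracts $M$ from $y$. After all stages, the point is $(u-Mj,1-\eta)$. Finally, project $\{t>0\}$ along $(M(n+1),\eta-1)$.

*Printing.* For $l=1,\dots,n$, let $y_l=M(n+1-l)$. Apply

$$
t\leftarrow t\vee\big((n+1)(y-y_l+1)\big),\qquad t\leftarrow t\wedge(l+1),
$$

and then project $\{t>l\}$ along $(-y_l,-1)$. At stage $l$, the points with $j\ne l$ satisfy $y\le y_l-1$ and $0\le t<l$, so they are fixed. A point with $j=l$ goes from $(u+y_l,0)$ to $(u+y_l,l+1)$, and then to $(u,l)$.

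The size bounds can be read from these formulas. ∎

**Proof of Lemma 4.3.** Let $b$ be the number of bits of each input. For $l=2,\dots,d$, project $\{x_l>0\}$ along $2^{(l-1)b}\mathbf e_1-\mathbf e_l$. The binary digits of $x_1$ now contain the input, and the other coordinates vanish. We use $x_1$ as a register of $B$ bits.

Let $c\in\mathbb Z$, and let $\mathbf v$ satisfy $v_2=0$. Apply $x_2\leftarrow x_2\vee(x_1-c+1)$, then $x_2\leftarrow x_2\wedge1$, and project $\{x_2>0\}$ along $\mathbf v-\mathbf e_2$. On points with $x_1\in\mathbb Z$ and $x_2=0$, these three projections realize

$$
\mathbf x\mapsto\mathbf x+\mathbf v\,\mathbf 1_{\{x_1\ge c\}}.\tag{A.10}
$$

Similarly, $x_2\leftarrow x_2\vee x_1$ followed by the projection of $\{x_2>0\}$ along $\mathbf e_1-\mathbf e_2$ doubles the register. Subtracting $2^B-1$ when $x_1\ge2^B$ then completes a cyclic rotation of the bits.

Next, let $g:\{0,\dots,7\}\to\{0,\dots,7\}$ be a gate on the three leading bits. For $a=7,\dots,0$, use (A.10) to add $2^{B-3}(g(a)-a)-2^B$ when $x_1\ge2^{B-3}a$. Each value is modified exactly once, because it becomes negative afterwards. Adding $2^B$ to all values completes the gate.

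Rotations and gates on the leading bits exchange any two adjacent bits with $\mathcal O(B)$ projections. An arbitrary gate therefore costs $\mathcal O(B^2)$ projections.

After running the program, write $f_l$ into $x_l$ for each $l\ge3$. To do so, rotate each of its bits to the leading position and apply (A.10) with $c=2^{B-1}$ and the corresponding multiple of $\mathbf e_l$. A further $\mathcal O(B)$ gates leave only $f_1$ in the register. All coefficients are bounded by $2^{CB}$. ∎

**Proof of Lemma 4.4.** As in Lemma 4.1, it suffices to construct scalar layers acting on $u=\langle\mathbf a,\mathbf x\rangle$. Decrease $\tau$ so that the closed $\tau$-neighbourhoods $I_j^+$ of the intervals $I_j$ are disjoint. We choose $E_k,P_k$ by induction on $k$.

Let $\mathcal T_k$ be the finite set of maps obtained from the sequence $E_{k-1},\dots,E_1,P_1,\dots,P_{k-1}$ by dropping any of its terms. These maps are increasing homeomorphisms of $\mathbb R$. Hence there is $H_k$ such that all of them send $[H_k,\infty)$ into $[c_n,\infty)$.

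Using (A.9), centred just to the left of $I_k^+$, choose $E_k$ so that it sends $[\min I_k^+,\infty)$ into $[H_k,\infty)$ and moves $I_1^+,\dots,I_{k-1}^+$ by at most $\tau/n$.

Using (A.8), choose $P_k$ within $\tau/n$ of $u\mapsto u\wedge c_k$ on a compact interval. We take this interval to contain $[c_1-\tau,c_n+\tau]$ and the images of $\bigcup_jI_j^+$ under $F$ and $F\circ E_k$, for all $F\in\mathcal T_k$.

Now let $u\in I_j$, and let $k,j'$ be as in the statement. The layers $E_n,\dots,E_{j+1}$ keep the point in $I_j^+$. The next retained layer is $E_k$, which sends it into $[H_k,\infty)$. It therefore reaches $P_{j'}$ with value at least $c_n$. This value lies in the interval used to choose $P_{j'}$, because $F\circ E_k\in\mathcal T_{j'}$ whenever $F\in\mathcal T_k$ and $j'>k$.

Thus $P_{j'}$ sends the point within $\tau/n$ of $c_{j'}$. For $l>j'$, the map $u\mapsto u\wedge c_l$ does not increase the distance to $c_{j'}$. Each later layer therefore adds at most $\tau/n$ to that distance.

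Finally, the event in (4.2) requires either that $E_j,\dots,E_{j-r+1}$ are all dropped, or that $k$ exists and $P_k,\dots,P_{k+r-1}$ are all dropped. Each alternative has probability at most $(1-q)^r$. ∎

### Proofs of Section 3.2

Fix a cube $Q$ whose central third contains $\operatorname{supp}\mu\cup\Phi(\operatorname{supp}\mu)$. For large $n$, identify $Q$ with $[1,n]^d$ by a translation and a dilation. We work in these *grid coordinates*.

The Lipschitz constant of $\Phi$ is unchanged, and $\mu$ has density at most $Cn^{-d}$. A mean-square error $\mathcal O(1)$ in grid coordinates is an error $\mathcal O(n^{-2})$ in the original ones. Let $\Pi$ be the nearest-point map onto $[1,n]^d$. It is a word of length $2d$.

**Lemma A.3.** *For every probability measure $\nu$ on $[n]^d$, there is a map $Y:[n]^d\to[n]^d$ with $\int\|Y-\Pi\circ\Phi\|^2\,\mathrm d\nu\le C$, computed by a program with $\mathcal O(\log n)$ bits and $\mathcal O(n^{2/3}\log^3n)$ gates. The constants do not depend on $\nu$.*

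*Proof.* We work in the original coordinates and use a known randomized Runge–Kutta scheme, see [8], whose short analysis we include. Let $\mathbf F(t,\mathbf x)$ be the field of (FM), taken right-continuous in time. Choose a grid $(t_l)$ containing the endpoints of the pieces of $\vartheta^\circ$, with $\mathcal O(1/\Delta)$ steps of lengths $\Delta_l\le\Delta=n^{-2/3}$. With $\tau_l$ independent and uniform on $[0,\Delta_l]$, set

$$
\mathbf y_{l+1}=\mathbf y_l+\Delta_l\,\mathbf F\big(t_l+\tau_l,\ \mathbf y_l+\tau_l\mathbf F(t_l,\mathbf y_l)\big).
$$

For initial data in $Q$, the iterates and the exact solution $\mathbf x_t$ stay in a fixed ball. The residuals

$$
\mathbf r_l=\mathbf x_{t_{l+1}}-\mathbf x_{t_l}-\Delta_l\mathbf F(t_l+\tau_l,\mathbf x_{t_l+\tau_l})
$$

are independent and centred. They are $\mathcal O(\Delta^2)$, because $t\mapsto\mathbf F(t,\mathbf x_t)$ is Lipschitz on each step. The inner Euler step also has local error $\mathcal O(\Delta^2)$. Hence

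$$
\|\mathbf x_{t_l}-\mathbf y_l\|\le\Big\|\sum_{j<l}\mathbf r_j\Big\|+C\Delta\sum_{j<l}\|\mathbf x_{t_j}-\mathbf y_j\|+C\Delta^2 .
$$

Taking $L^2$ norms and applying the discrete Grönwall inequality gives a root-mean-square error at most $C\Delta^{3/2}=C/n$. By Fubini's theorem, some deterministic choice of the $\tau_l$ has error at most $C/n$ in $L^2(\nu)$. Fix this choice. The values of the control at the nodes become constants of the program.

We carry out each step to accuracy $n^{-2}$, which adds $\mathcal O(n^{-4/3})$ to the final error. The bounded range of arguments of $\sigma$ splits into finitely many intervals on which its Taylor series converge geometrically. Polynomials of degree $\mathcal O(\log n)$ therefore suffice. With Horner's rule and schoolbook fixed-point arithmetic, each step uses $\mathcal O(\log^3n)$ gates and $\mathcal O(\log n)$ reusable bits.

Finally, pass to grid coordinates, apply $\Pi$, and round. ∎

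By Lemma 4.3, computing $Y$ and then a bounded number of arithmetic operations requires a word of length $\mathcal O(n^{2/3}\log^5n)$, with letters of size at most $n^C$. In the next two proofs, probabilities refer to both the masks and the input $\mathbf x\sim\mu$. We set $\eta=n^{-2}$ and $M=n+1$.

**Proof of Theorem 3.2.** The truncated loss is at most $Cn^2$ in grid coordinates. We may therefore discard events of probability $\mathcal O(n^{-2})$, and expectations below are restricted to their complement. It suffices to achieve mean-square error $\mathcal O(1)$ with $\mathcal O(n)$ layers.

We describe each application of Lemma 4.4 as if $\tau=0$. This is justified by continuity: fix the layers of the last stage first, and choose the earlier tolerances in reverse order. The random indices in that lemma do not depend on $\tau$.

If $d=1$, apply Lemma 4.4 with $I_j=[j,j+1-\eta]$ and $c_j=\Phi(j)$. These values increase, since $\Phi$ is a scalar flow. The inputs outside $\bigcup_jI_j$ have measure $\mathcal O(\eta)$. Since the data lie in the central third, (4.2) applies for $r\le n/4$. The Lipschitz continuity of $\Phi$ then gives the claim.

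Now let $d\ge2$.

*Stage 1: quantization.* For each $l\in[d]$, apply Lemma 4.4 with $\mathbf a=\mathbf v=\mathbf e_l$, $I_j=[j,j+1-\eta]$ and $c_j=j$. Outside an event of probability $\mathcal O(n^{-2})$, the result is a point $\mathbf J\in[n]^d$, and $\mathbb E\|\mathbf J-\mathbf x\|^2\le C$.

Choose $Y$ by Lemma A.3, taking for $\nu$ the conditional law of $\mathbf J$. Write $(Y_1,\dots,Y_d)=Y(\mathbf J)$. Since $\Pi(\Phi(\mathbf x))=\Phi(\mathbf x)$,

$$
\mathbb E\|Y(\mathbf J)-\Phi(\mathbf x)\|^2\le C.\tag{A.11}
$$

*Stage 2: computation.* Printing $n$ rows reliably would cost $n\log n$ layers, so we print only $\mathcal O(\sqrt n)$ rows. Let $m=\lceil\sqrt n\rceil$, and write $Y_1=\alpha m+r$ with $0\le\alpha<m$ and $r\in[m]$. Set

$$
i=m+r,\qquad j=3m\alpha+i,\qquad M'=3m^2M+1 .
$$

By Lemma 4.3, a word maps $\mathbf J$ to

$$
\big(Mj-Y_2+M'(3m+1-i),\ 0,\ Y_3,\dots,Y_d\big).
$$

Follow it by the printing word with parameters $(3m,M')$, conjugated by the dilation $x_2\mapsto Mx_2$. The state becomes

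$$
(Mj-Y_2,\ Mi,\ Y_3,\dots,Y_d).
$$

In particular, $x_2-x_1=Y_2-3mM\alpha$. Repeat every letter $\lceil C\log n\rceil$ times. By (4.1), this stage fails with probability at most $n^{-2}$, and it uses $o(n)$ layers.

*Stage 3: the second coordinate.* Write each $l\in[3m^2]$ as $l=3m\alpha_l+i_l$, with $i_l\in[3m]$. Apply Lemma 4.4 with

$$
\mathbf a=\mathbf e_1,\qquad\mathbf v=\mathbf e_1+\mathbf e_2,\qquad I_l=[Ml-n,\,Ml-1],\qquad c_l=3mM\alpha_l+\frac{i_l}{3m}.
$$

The intervals are disjoint, the $c_l$ increase strictly, and $x_1\in I_j$. Except with probability $Ce^{-cm}$, the new index satisfies $|j'-j|<m/2$. Since $m<i\le2m$, this implies $\alpha_{j'}=\alpha$. Motion along $\mathbf v$ preserves $x_2-x_1$, so now

$$
x_1=c_{j'},\qquad x_2=Y_2+\frac{i_{j'}}{3m}\in[Y_2,Y_2+1].
$$

*Stage 4: the first coordinate.* Apply Lemma 4.4 with $\mathbf a=\mathbf v=\mathbf e_1$, the intervals $\{c_l\}$, and the new values

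$$
\tilde c_l=m\alpha_l+\big((i_l-m)_+\wedge m\big).
$$

These values have increments in $\{0,1\}$, and $\tilde c_j=Y_1$. Except with probability $Ce^{-cm}$, we obtain an index $j''$ with $|j''-j'|<m/2$. The output satisfies $|x_1-Y_1|\le|j''-j|$, and (4.2) gives $\mathbb E|j''-j|^2\le C$.

Together with (A.11), this bounds the mean-square error by a constant. The number of layers is $2dn+o(n)+12m^2=\mathcal O(n)$. Taking $n\asymp N$ proves the theorem for large $N$. For bounded $N$, use $\mathcal E_h\le1$. ∎

**Proof of Theorem 3.3.** For each coordinate in turn, scan and then print as in Lemma 4.2, using another coordinate as $u$. Outside a set of inputs of measure $\mathcal O(n^{-2})$, this replaces $\mathbf x$ by $\mathbf J=\lfloor\mathbf x\rfloor$.

Choose $Y$ for the law of $\lfloor\mathbf x\rfloor$, so that (A.11) holds. Use Lemma 4.3 to reach $(Y_1+M(n+1-Y_2),0,Y_3,\dots,Y_d)$, and print to obtain $Y(\mathbf J)$. The resulting word has length $\mathcal O(n)$ and letters of size at most $n^C$.

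Repeat each letter $\lceil C\log n\rceil$ times, so that the word fails with probability at most $n^{-2}$. Then append the $2d$ letters of $\Pi$, each repeated $\lceil C'n\log n\rceil$ times.

When $\Pi$ is executed, the squared error is at most $dn^2$. The excluded inputs and the failures of the word therefore contribute $\mathcal O(1)$ on that event.

For arbitrary masks, the map is a composition of $\mathcal O(n)$ projections of size at most $n^C$, because consecutive copies collapse. Its output has norm at most $n^{Cn}$, with $C$ independent of $C'$. The word $\Pi$ fails with probability at most $2d(1-q)^{C'n\log n}$, so this event also contributes $\mathcal O(1)$ if $C'$ is large.

We have used $\mathcal O(n\log n)$ layers. Taking $n\asymp N/\log N$ proves the first assertion.

Suppose now that $\sigma(t)-t_+$ is bounded. For a projection $P$, put $u=\langle\mathbf a,\mathbf x\rangle+b$ and use the field $-(K/L)\,\mathbf v\,\sigma(Lu)$. As $L\to\infty$, its layer converges locally uniformly to

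$$
P^K(\mathbf x)=\mathbf x-(1-e^{-K})\,\mathbf v\,u_+ .
$$

Both $P$ and $P^K$ are $n^C$-Lipschitz and increase $1+\|\mathbf x\|$ by a factor of at most $n^C$. They differ by at most $e^{-K}n^C(1+\|\mathbf x\|)$. Replacing every $P$ by $P^K$ therefore changes the output by at most $e^{-K}n^{CN}$, for all masks. This tends to zero for $K=N^2$.

Finally, take $L$ large enough. The product of the inner and outer weight norms depends neither on $L$ nor on the change to grid coordinates. The control thus belongs to $\mathcal U_h(\lambda)$ with $\lambda\le CKn^C/h\le h^{-C}$. ∎

**Proof of Corollary 3.4.** Let $\vartheta$ equal $\vartheta^\circ_{(k-1)h}$ on the $k$th interval. Then $\vartheta\in\mathcal U_h(\lambda^\circ)$ and $\|\vartheta-\vartheta^\circ\|_{L^1(0,T)}\le Ch$. Grönwall's inequality gives $\|\Phi_\vartheta-\Phi\|\le Ch$ on $\operatorname{supp}\mu$, and (A.1) yields $\mathcal E_h^{\rm sq}(\lambda^\circ)\le Ch$. The three assertions follow from Theorems 3.1 and 3.2. ∎

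## References

[1] A. Álvarez-López and M. Hernández. Convergence, design and training of continuous-time dropout as a random batch method. arXiv:2510.13134.

[2] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[3] A. Foong, D. Burt, Y. Li and R. Turner. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*, 2020.

[4] B. Geshkovski and D. Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606.

[5] G. Huang, Y. Sun, Z. Liu, D. Sedra and K. Weinberger. Deep networks with stochastic depth. *ECCV*, 2016.

[6] S. Jin, L. Li and J.-G. Liu. Random batch methods (RBM) for interacting particle systems. *J. Comput. Phys.* 400, 2020.

[7] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.

[8] R. Kruse and Y. Wu. Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients. *Comput. Methods Appl. Math.* 17, 2017.

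[9] O. Manita, M. Peletier, J. Portegies, J. Sanders and A. Senen-Cerda. Universal approximation in dropout neural networks. *J. Mach. Learn. Res.* 23, 2022.

[10] C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64, 1990.

[11] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.

[12] S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

[13] D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Rev.* 65, 2023.

[14] P. H. Tiep and V. H. Vu. Non-abelian Littlewood–Offord inequalities. *Adv. Math.* 302, 2016.

[15] D. Veldman and E. Zuazua. A framework for randomized time-splitting in linear-quadratic optimal control. *Numer. Math.* 151, 2022.

[16] J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.

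[17] A. Zlokapa, A. Tan, J. Martyn, I. Fiete, M. Tegmark and I. Chuang. Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887.
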